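# Exact Conditions for Negative Transfer in Regression with Multi-task Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a multi-task Gaussian process (GP) with the wrong task correlations can predict a primary task worse than a GP that ignores the secondary tasks. For any number of tasks, such negative transfer is absent on all training sets if and only if the true and assumed correlations satisfy one explicit matrix inequality. The inequality depends neither on the noise levels nor, under a mild regularity condition, on the covariance function. For two tasks with true correlation $\rho$ and assumed correlation $r>0$, it reads $r+r^3\leqslant2\rho$. When it holds, we compute the exact fraction of the ideal benefit that is guaranteed. When it fails, we compute the exact worst-case harm. Both constants are also optimal for learning curves, and the criterion extends to covariances that do not factorize over tasks and inputs. For many secondary tasks, say $M$, whose well-conditioned covariance is estimated by maximum likelihood from $N$ joint observations, negative transfer disappears at the sharp threshold $N=(6+4\sqrt2)M$. Rescaling the estimate removes it whenever $N/M$ tends to a limit above one.

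## 1 Introduction

A correctly specified multi-task GP [1] never loses by observing related tasks. Chai [2] bounded how much it gains when there is one secondary task. Ashton and Sollich [3] approximated its learning curve for any number of tasks, and Chen et al. [4] related the gain to the geometry of the training locations. In practice the task correlations are guessed or estimated, and the gain can then be negative. Hvarfner et al. [5] observe this in multi-task Bayesian optimization and identify poorly inferred correlations as one cause.

How accurate must the correlations be? The role of the task matrix beyond two tasks is left open in [2]. Mismatched correlations and non-factorizing covariances are left open in [3]. Existing results on negative transfer concern the number of latent functions that a model needs [6], or high-dimensional limits with random inputs [7]. The closest non-asymptotic result that we know is Cleveland's [8]: if the assumed covariance lies between $a$ and $b$ times the true one, the prediction error is at most $(a+b)^2/4ab$ times the ideal error. This factor exceeds one for every wrong correlation matrix, so it cannot exclude negative transfer when the ideal benefit is small.

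We answer the question exactly in the asymmetric setting of [2], with any number of secondary tasks. As in [2], we relate the multi-task GP to a single-task GP and seek a mixture bound whose weight is independent of the test location. We find the best weight, and with it a necessary and sufficient condition for the absence of negative transfer (section 3). We then treat general multi-output covariances (section 4), learning curves (section 5) and estimated correlations (section 6).

## 2 Preliminaries and problem statement

### 2.1 Multi-task GP regression with an assumed task matrix

Task $0$ is primary and tasks $1,\dots,M$ are secondary. The data follow the zero-mean GP model of [1]:

$$\langle f_m(x)f_{m'}(x')\rangle=K_{mm'}\,k(x,x'),\qquad y_m\sim\mathcal N(f_m(x),\sigma_m^2),\quad\sigma_m^2>0.$$

Each task has its own finite list of training locations, and repeats are allowed. The learner knows $k$ and the noise variances, but uses a matrix $L$ in place of $K$. Both matrices are positive definite. They have unit diagonals unless we say otherwise. Write

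$$K=\begin{pmatrix}1&\rho^{\mathrm T}\\ \rho&K_S\end{pmatrix},\qquad L=\begin{pmatrix}1&r^{\mathrm T}\\ r&L_S\end{pmatrix},\qquad \tilde K=K_S-\rho\rho^{\mathrm T},\qquad \tilde L=L_S-rr^{\mathrm T}.$$

Thus $\tilde K$ and $\tilde L$ are the true and assumed task covariances conditional on the primary task. Except in section 3.4 we suppose that every $r_m\neq0$, and put

$$d_m=\rho_m/r_m,\qquad D=\operatorname{diag}(d_1,\dots,d_M).$$

Let $\bar f_L$ be the posterior mean of $f_0$ computed with $L$. Its true error at a test location $x_*$ is

$$v_L=\big\langle(f_0(x_*)-\bar f_L(x_*))^2\big\rangle,$$

where the average is taken under $K$. In particular $v_K$ is the ideal multi-task error, and $v_I$ is the error of the single-task GP. We always have $v_K\leqslant\min(v_I,v_L)$.

**Problem statement** *Negative transfer* means that $v_L>v_I$. We ask for which pairs $(K,L)$ it can occur, how large it can be, and how much of the ideal benefit $v_I-v_K$ is guaranteed when it cannot occur.

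### 2.2 Generalization errors and learning curves

Let $p$ be an input distribution with $\int k(x,x)\,p(\mathrm dx)<\infty$. The generalization error is $\epsilon_L=\int v_L\,p(\mathrm dx_*)$. The learning curve $\epsilon_L^{\rm avg}$ is the mean of $\epsilon_L$ when task $m$ has $n_m$ training locations, all drawn independently from $p$.

### 2.3 Reduction to single-task quantities

Let the $i$th secondary observation belong to task $m(i)$ and have location $x_i$. We use the following quantities, none of which involves $K$ or $L$:

- $G$ is the matrix with entries $k(x_i,x_j)$.
- $E$ is the covariance matrix of the single-task predictions $\bar f_I(x_i)$.
- $C=G-E$ is the covariance matrix of the residuals $f_0(x_i)-\bar f_I(x_i)$.
- $c$ is the vector of covariances between these residuals and the residual at $x_*$.

Let $P$, $R$, $\Delta$ and $\Sigma$ be diagonal with $i$th entries $\rho_{m(i)}$, $r_{m(i)}$, $d_{m(i)}$ and $\sigma^2_{m(i)}$. For an $M\times M$ matrix $A$, let $A\circ G$ have entries $A_{m(i)m(j)}G_{ij}$. If $G=\sum_\ell g_\ell g_\ell^{\mathrm T}$, then

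$$\alpha^{\mathrm T}(A\circ G)\beta=\sum_\ell a_\ell^{\mathrm T}Ab_\ell,\qquad (a_\ell)_m=\sum_{i:\,m(i)=m}\alpha_ig_{\ell i},\quad (b_\ell)_m=\sum_{i:\,m(i)=m}\beta_ig_{\ell i}. \tag{1}$$

The same holds with any positive semi-definite matrix in place of $G$.

**Proposition 1.** *Let*

$$V_L=\tilde L\circ G+RCR+\Sigma,\qquad V_K=\tilde K\circ G+PCP+\Sigma,$$

*and let $\alpha=V_L^{-1}Rc$ and $\beta=V_K^{-1}Pc$. Then*

$$v_I-v_K=\beta^{\mathrm T}V_K\beta,\qquad v_L-v_K=(\alpha-\beta)^{\mathrm T}V_K(\alpha-\beta)+\alpha^{\mathrm T}(P-R)E(P-R)\alpha .$$

*Proof.* Let $y_S$ be the secondary observations, and let $u_i=\bar f_I(x_i)$. Under $K$, the processes $f_m-\rho_mf_0$ are independent of $f_0$ and have covariance $\tilde K_{mm'}k$. Hence $z=y_S-Pu$ is independent of the primary data, has covariance $V_K$, and has covariance $Pc$ with the residual at $x_*$. So $\bar f_K(x_*)=\bar f_I(x_*)+\beta^{\mathrm T}z$, which gives the first formula.

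The same calculation with $L$ gives $\bar f_L(x_*)=\bar f_I(x_*)+\alpha^{\mathrm T}(y_S-Ru)$. Therefore

$$\bar f_L(x_*)-\bar f_K(x_*)=(\alpha-\beta)^{\mathrm T}z+\alpha^{\mathrm T}(P-R)u.$$

The two terms are independent. The mean square of their sum is $v_L-v_K$, because $\bar f_K$ is the true conditional mean. □

The proposition also holds without noise whenever $V_K$ and $V_L$ are invertible.

## 3 Generalization error

### 3.1 The degenerate case of no primary data

With one secondary task and no primary data, $E=0$ and $V_L=V_K$. For $\rho\neq0$, Proposition 1 gives

$$v_L-v_K=(1-r/\rho)^2(v_I-v_K).$$

So $r$ may be anywhere between $0$ and $2\rho$. This factor of two is familiar from control variates and from ridge regression [9]. It is no longer valid once the primary task has data, because the wrong correlation is then also used to subtract the primary predictions from the secondary observations.

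### 3.2 An upper bound

For $a\in\mathbb R^M$ write $\|a\|_{\tilde K}^2=a^{\mathrm T}\tilde Ka$, and let $B=\tilde K^{-1}D\tilde L$. Define

$$\Lambda=\sup_{a\neq0}\frac{\|a-Ba\|_{\tilde K}^2+\big((\rho-r)^{\mathrm T}a\big)^2}{\|Ba\|_{\tilde K}^2},\qquad \Lambda'=\max_m\Big(1-\frac{r_m}{\rho_m}\Big)^2. \tag{2}$$

Both are infinite if some $\rho_m=0$. Otherwise $\Lambda$ is the largest eigenvalue of an $M\times M$ generalized eigenproblem that involves only $K$ and $L$.

**Theorem 2.** *If $\Lambda\leqslant t\leqslant1$, then for all covariance functions, noise variances, training sets and test locations,*

$$v_L\leqslant t\,v_I+(1-t)\,v_K. \tag{3}$$

*If $L_S$ does not have unit diagonal, the same holds provided that also $\Lambda'\leqslant t$.*

*Proof.* Put $\eta=1-t$ and $T=tv_I+\eta v_K-v_L$. By Proposition 1,

$$T=-\eta\beta^{\mathrm T}V_K\beta+2\alpha^{\mathrm T}V_K\beta-\alpha^{\mathrm T}V_K\alpha-\alpha^{\mathrm T}(P-R)E(P-R)\alpha .$$

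Since $P=\Delta R$, the two weight vectors are linked by $V_K\beta=\Delta V_L\alpha$. Using this and $E=G-C$,

$$T=\eta\beta^{\mathrm T}V_K\beta+2(\alpha-\eta\beta)^{\mathrm T}\Delta V_L\alpha-\alpha^{\mathrm T}V_K\alpha-\alpha^{\mathrm T}(P-R)(G-C)(P-R)\alpha .$$

With $\alpha$ and $\beta$ held fixed, this expression is linear in $(G,C,\Sigma)$. We write it as $T_G+T_C+T_\Sigma$ and complete squares in each part.

By (1) and $D\tilde L=\tilde KB$, we have $T_G=\sum_\ell Q(a_\ell,b_\ell)$, where

$$\begin{aligned}Q(a,b)&=\eta\|b\|_{\tilde K}^2+2(a-\eta b)^{\mathrm T}\tilde KBa-\|a\|_{\tilde K}^2-((\rho-r)^{\mathrm T}a)^2\\ &=\eta\|b-Ba\|_{\tilde K}^2+\Big[t\|Ba\|_{\tilde K}^2-\|a-Ba\|_{\tilde K}^2-((\rho-r)^{\mathrm T}a)^2\Big].\end{aligned}$$

This is non-negative because $\Lambda\leqslant t\leqslant1$. Next, with $\|w\|_C^2=w^{\mathrm T}Cw$,

$$\begin{aligned}T_C&=\eta\|P\beta\|_C^2+2(P\alpha-\eta P\beta)^{\mathrm T}CR\alpha-\|P\alpha\|_C^2+\|P\alpha-R\alpha\|_C^2\\&=\eta\|P\beta-R\alpha\|_C^2+t\|R\alpha\|_C^2\ \geqslant0 .\end{aligned}$$

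Finally,

$$T_\Sigma=\sum_i\sigma_{m(i)}^2\Big[\eta(\beta_i-d_{m(i)}\alpha_i)^2+\big(td_{m(i)}^2-(d_{m(i)}-1)^2\big)\alpha_i^2\Big],$$

which is non-negative when $\Lambda'\leqslant t$. This proves the second statement.

It remains to show that $\Lambda'\leqslant t$ is automatic for unit diagonals. Take $k\equiv1$, no primary data, and one noise-free observation of task $m$. Then $T_\Sigma=0$, so $T=T_G+T_C\geqslant0$. In this example $V_K=V_L=1$, $\alpha=r_m$ and $\beta=\rho_m$. Hence $T=t\rho_m^2-(\rho_m-r_m)^2\geqslant0$, as required. □

Thus the misspecified GP keeps at least the fraction $1-\Lambda$ of the ideal benefit at every test location.

The case $t=1$ has a simple form. Since $Dr=\rho$, the denominator in (2) minus the numerator equals $a^{\mathrm T}Ha$, where

$$H=D\tilde L+\tilde LD-\tilde K-(\rho-r)(\rho-r)^{\mathrm T}=DL_S+L_SD-K_S-rr^{\mathrm T}. \tag{4}$$

The decomposition of $T$ is an algebraic identity, valid for any value of $\Lambda$. At $t=1$ it reads

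$$v_I-v_L=\alpha^{\mathrm T}\big[H\circ G+RCR+(2\Delta-I)\Sigma\big]\alpha . \tag{5}$$

### 3.3 A matching lower bound

Call $k$ *regular* for $p$ if there are a point $x_0$ with $k(x_0,x_0)>0$ and a direction $e$ with the following two properties. First, $h\mapsto f_0(x_0+he)$ is mean square differentiable at $h=0$. Second, the conditional covariance $\psi(x_*)$ of this derivative with $f_0(x_*)$, given $f_0(x_0)$, satisfies $\int\psi^2\,\mathrm dp>0$.

The squared exponential and all mean square differentiable Matérn covariance functions are regular for every input density, in every dimension.

**Theorem 3.** *Fix a regular $k$ and any noise variances. For each $t<\Lambda$ there is a training set with*

$$\epsilon_L>t\,\epsilon_I+(1-t)\,\epsilon_K.$$

*Here $L_S$ need not have unit diagonal.*

*Proof.* Rescale so that $k(x_0,x_0)=1$. Choose $a$ for which the numerator in (2) exceeds $t$ times the denominator, and put $w_m=(\tilde La)_m/r_m$. Observe the primary task at $x_0$ and task $m$ at $x_0+hw_me$, at first without noise.

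As $h\to0$, both $G$ and $E$ tend to the all-ones matrix. So $C\to0$, $V_L\to\tilde L$ and $V_K\to\tilde K$. Mean square differentiability and the Cauchy–Schwarz inequality give $c/h\to\psi(x_*)w$ in $L^2(p)$. Hence

$$\alpha/h\to\psi(x_*)\,a,\qquad\beta/h\to\psi(x_*)\,Ba\qquad\text{in }L^2(p).$$

By Proposition 1,

$$\frac{\epsilon_L-t\epsilon_I-(1-t)\epsilon_K}{h^2}\longrightarrow\Big[\|a-Ba\|_{\tilde K}^2+((\rho-r)^{\mathrm T}a)^2-t\|Ba\|_{\tilde K}^2\Big]\int\psi^2\,\mathrm dp>0 .$$

Fix a small $h$. Now restore the noise and repeat each observation $n$ times, which is equivalent to dividing the noise variances by $n$. The noise-free $V_K$ and $V_L$ are invertible, so all three errors converge to their noise-free values. The strict inequality therefore holds for large $n$. □

Intuitively, the displacements $w_m$ steer the weights that the GP gives to the secondary tasks in any chosen direction $a$. This is why the whole quadratic form matters, and why the answer is the same for all regular $k$.

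Theorems 2 and 3 and equation (4) give our main criterion.

**Corollary 4.** *The following are equivalent.*

*(a) $v_L\leqslant v_I$ for all covariance functions, noise variances, training sets and test locations.*

*(b) For one regular $k$ and one choice of noise variances, $\epsilon_L\leqslant\epsilon_I$ for all training sets.*

*(c) $\Lambda\leqslant1$.*

*(d) The task correlations satisfy*

$$DL_S+L_SD\ \succeq\ K_S+rr^{\mathrm T}. \tag{6}$$

For fixed $L$, condition (6) is a linear matrix inequality in $K$. A model can therefore be certified against a polytope of possible truths by checking its vertices. We give three special cases.

*Two tasks.* For $r>0$, condition (6) is $r+r^3\leqslant2\rho$, and

$$\Lambda=\frac{(\rho-r)^2(1+2\rho r+r^2)}{\rho^2(1-r^2)^2}.$$

If $\rho=0.8$, every $r\in(0,0.89]$ is safe, and $r=0.7$ always keeps at least $84\%$ of the ideal benefit.

*Exchangeable tasks.* Let $M\geqslant2$, and let all the true correlations equal $\rho>0$ and all the assumed ones equal $r>0$. Then

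$$H=(2\rho/r-1-\rho)I+(\rho-r^2)\mathbf 1\mathbf 1^{\mathrm T}.$$

The first coefficient must be non-negative, and this forces $r^2\leqslant\rho$. So (6) holds exactly when $r/(1-r)\leqslant2\rho/(1-\rho)$, whatever the number of tasks.

*Ignored redundancy.* Suppose that $r=\rho$, but that the model treats the secondary tasks as independent given the primary one. Then (6) becomes $2\operatorname{diag}(\tilde K)\succeq\tilde K$. If all true correlations equal $\rho>0$, this holds exactly when $M\leqslant2+1/\rho$. With more tasks negative transfer occurs, although no correlation is overestimated.

The same identity determines when the model's error bars can be trusted, a concern in safe optimization [10].

**Corollary 5.** *The posterior variance reported by the model is at least $v_L$ for all covariance functions, noise variances, training sets and test locations if and only if $DL_S+L_SD\succeq K_S+L_S$.*

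*Proof.* The reported variance is $v_I-\alpha^{\mathrm T}V_L\alpha$. By (5), it exceeds $v_L$ by

$$\alpha^{\mathrm T}\big[(H-\tilde L)\circ G+2(\Delta-I)\Sigma\big]\alpha.$$

The stated condition is $H\succeq\tilde L$, and its diagonal gives $d_m\geqslant1$. So it is sufficient, by (1). If $a^{\mathrm T}(H-\tilde L)a<0$, the training set built from $a$ in Theorem 3 makes the excess negative. □

### 3.4 Exact computation of the worst negative transfer

In this section $r$ may have zero entries. Put $W=\tilde K+(\rho-r)(\rho-r)^{\mathrm T}$. Let $\Gamma$ be the infimum of the numbers $g$ for which some diagonal matrix $Z$ satisfies

$$\begin{pmatrix}g&(\rho-Zr)^{\mathrm T}\\ \rho-Zr&ZL_S+L_SZ-K_S\end{pmatrix}\succeq0,\qquad Z\tilde L+\tilde LZ\succeq W. \tag{7}$$

This is a semidefinite program in $M+1$ variables. The proof below uses two ideas from other fields: diagonal multipliers, as in robust control [11], and the recovery of worst cases from Gram matrices, as in performance estimation [12].

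**Theorem 6.** *The supremum of $v_L/v_I$ over all covariance functions, noise variances, training sets and test locations with $v_I>0$ is $1+\Gamma$.*

*Proof.* Proposition 1 can be rewritten as

$$v_I-v_L=2\alpha^{\mathrm T}Pc-\alpha^{\mathrm T}[K_S\circ C+W\circ E+\Sigma]\alpha,\qquad [L_S\circ C+\tilde L\circ E+\Sigma]\alpha=Rc. \tag{8}$$

Let $(g,Z)$ satisfy (7), and let $\bar Z$ be diagonal with entries $Z_{m(i)m(i)}$. Adding $2\alpha^{\mathrm T}\bar Z(V_L\alpha-Rc)=0$ gives

$$\begin{aligned}(1+g)v_I-v_L={}&gv_I+2\alpha^{\mathrm T}(P-\bar ZR)c+\alpha^{\mathrm T}[(ZL_S+L_SZ-K_S)\circ C]\alpha\\ &+\alpha^{\mathrm T}[(Z\tilde L+\tilde LZ-W)\circ E]\alpha+\alpha^{\mathrm T}(2\bar Z-I)\Sigma\alpha .\end{aligned}$$

The first line on the right is non-negative by (1), applied to the joint covariance of the residuals at $x_*$ and the $x_i$, with weights $(1,\alpha)$. The next term is non-negative by (1) as well. The last is non-negative because the diagonal of the first constraint gives $2Z_{mm}\geqslant1$. Hence $v_L\leqslant(1+\Gamma)v_I$.

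For the converse, (7) is strictly feasible: take $Z$ a large multiple of $I$, and then $g$ large. It is also bounded below by zero. By semidefinite duality [13], the dual optimum is attained and equals $\Gamma$. That is, there are $M\times M$ matrices $C$, $E$ and a vector $c$ with

$$\begin{pmatrix}1&c^{\mathrm T}\\c&C\end{pmatrix}\succeq0,\qquad E\succeq0,\qquad(L_SC+\tilde LE)_{mm}=r_mc_m\ \text{ for all }m,$$

and $\Gamma=\operatorname{tr}(K_SC)+\operatorname{tr}(WE)-2\rho^{\mathrm T}c$.

Choose vectors $e_*,e_1,\dots,e_M$ whose Gram matrix is the first matrix above. Choose $u_1,\dots,u_M$ orthogonal to them, with Gram matrix $E$. Take $k(x,x')=x^{\mathrm T}x'$ and $x_*=e_*$. Observe the primary task at all the $u_m$, and task $m$ at $e_m+u_m$.

Without noise, $v_I=1$ and the quantities of section 2.3 are the given $C$, $E$ and $c$. Any secondary observation at the origin contributes nothing and can be deleted, after which $V_K$ and $V_L$ are invertible. The dual constraints say that $\alpha=\mathbf 1$ solves the second equation in (8). The first equation then gives $v_L-v_I=\Gamma$. Letting positive noise variances tend to zero completes the proof. □

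For two tasks with $r>0$ and $r+r^3>2\rho$, put $s=2Z-1$. The program is then a minimization in one variable, with solution

$$\Gamma=\frac{(rs+r-2\rho)^2}{4s},\qquad s=\max\Big\{\frac{2r(r-\rho)}{1-r^2},\ 1-\frac{2\rho}{r}\Big\}.$$

For example, assuming $r=0.9$ when $\rho=0.5$ can raise the error by about $72\%$ over the single-task GP, and by no more.

## 4 Covariance functions that do not factorize

Now let the truth and the model be arbitrary zero-mean multi-output GPs with continuous covariances on a Euclidean domain. They agree on the covariance $k$ of the primary task and on the noise variances.

Index the secondary values by $s=(m,x)$. Let $u_s$ and $\hat u_s$ be the true and assumed cross-covariances between $f_m(x)$ and $f_0(\cdot)$. They belong to the reproducing kernel Hilbert space $\mathcal H$ of $k$. Let $\kappa(s,s')$ and $\hat\kappa(s,s')$ be the true and assumed covariances of the secondary values, conditional on the whole function $f_0$.

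We assume that each $\hat u_s\neq0$, and that the $\hat u_s$ span an infinite-dimensional space as $s$ ranges over any non-empty open set. This holds, for example, for stationary models on $\mathbb R^d$ with non-zero square integrable cross-covariances. Call the model *safe* if, for every training set, it predicts every finite linear combination of values of $f_0$ at least as well as the single-task GP.

**Theorem 7.** *The model is safe if and only if there is a function $d(s)\geqslant1/2$ such that $u_s=d(s)\hat u_s$ for all $s$, and*

$$h(s,s')=(d(s)+d(s'))\hat\kappa(s,s')-\kappa(s,s')-(u_s-\hat u_s,\ u_{s'}-\hat u_{s'})_{\mathcal H}$$

*is a positive semi-definite kernel.*

*Proof.* Represent the quantity to be predicted by $\xi\in\mathcal H$. Finite combinations are dense in $\mathcal H$, so safety extends to every $\xi$. The single-task posterior covariance is the invertible operator

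$$\mathcal C=\Big(I+\sigma_0^{-2}\sum_xk(x,\cdot)\otimes k(x,\cdot)\Big)^{-1},$$

where the sum is over the primary training locations.

Suppose that $u_s=d(s)\hat u_s$. For secondary observations at $s_1,\dots,s_n$, put $\Delta=\operatorname{diag}(d(s_i))$ and

$$\hat G_{ij}=(\hat u_{s_i},\hat u_{s_j})_{\mathcal H},\qquad\hat C_{ij}=(\hat u_{s_i},\mathcal C\hat u_{s_j})_{\mathcal H},\qquad\hat c_i=(\hat u_{s_i},\mathcal C\xi)_{\mathcal H}.$$

We also write $\kappa,\hat\kappa,h$ for the matrices of these kernels at the $s_i$.

As in Proposition 1, the model corrects the single-task prediction by $\alpha^{\mathrm T}\hat z$. Here $\hat z$ is $y_S$ minus its model prediction from the primary data, and $(\hat\kappa+\hat C+\Sigma)\alpha=\hat c$. The true covariance of $\hat z$ with the single-task residual is $\Delta\hat c$. Its own true covariance is

$$\kappa+\Delta\hat C\Delta+\Sigma+(\Delta-I)(\hat G-\hat C)(\Delta-I).$$

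Substituting for $\hat c$, the reduction in error is

$$2\alpha^{\mathrm T}\Delta\hat c-\alpha^{\mathrm T}\operatorname{Cov}(\hat z)\alpha=\alpha^{\mathrm T}\big[h+\hat C+(2\Delta-I)\Sigma\big]\alpha. \tag{9}$$

This proves sufficiency.

Conversely, let the model be safe. If $u_s$ is not a multiple of $\hat u_s$, choose $\xi$ orthogonal to $u_s$ but not to $\hat u_s$. From a single observation at $s$, the model makes a non-zero prediction that is uncorrelated with its target. This contradicts safety. So $u_s=d(s)\hat u_s$ with $d$ continuous, and (9) applies.

If the $\hat u_{s_i}$ are linearly independent, then $\hat c$, and hence $\alpha$, ranges over all vectors as $\xi$ varies. The matrix in (9) is then positive semi-definite for every primary training set. Observe the primary task $j$ times at each of the first $j$ points of a dense sequence. As $j\to\infty$, $\mathcal C\to0$ strongly, so

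$$h+(2\Delta-I)\Sigma\succeq0.$$

Any list $s_1,\dots,s_n$ can be perturbed slightly, one entry at a time, to make the $\hat u_{s_i}$ independent. So this inequality holds for all lists, including those with repeats. The list $(s,s)$ with weights $(1,-1)$ gives $d(s)\geqslant1/2$. Repeating each $s_i$ a total of $j$ times with weight $\alpha_i/j$, and letting $j\to\infty$, gives $h\succeq0$. □

A safe model may therefore misjudge the strength of a cross-covariance, but it must have the right shape. Any error in a cross-covariance length-scale, however small, causes negative transfer for some target.

For the two-level model of [14], $f_1=\rho f_0+\delta$, where $\delta$ is independent of $f_0$ and has covariance $\kappa$. The conditions become $\rho/r\geqslant1/2$ and $2(\rho/r)\hat\kappa\succeq\kappa+(\rho-r)^2k$.

## 5 Theoretical bounds on learning curve

One might hope that averaging over random training sets, with one input distribution for all tasks, would improve the constants. The next proposition shows that it does not.

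**Proposition 8.** *Fix a covariance function, noise variances, a training set and a test location, with errors $v_I,v_K,v_L$. There is a sequence of learning curve problems, indexed by integers $q$, with linear covariance function and task-dependent noise variances, such that*

$$q^{-(M+1)}\epsilon_J^{\rm avg}\to v_J\qquad\text{for }J=I,K,L.$$

*Proof.* Only finitely many locations are involved, so we may take $k(x,x')=x^{\mathrm T}x'$ in finite dimension. Let $A_m=\sigma_m^{-2}\sum xx^{\mathrm T}$, summed over the training locations of task $m$. Put $A=\operatorname{diag}(A_0,\dots,A_M)$ and $U=(J^{-1}\otimes I+A)^{-1}$. The weight vectors estimated with $J$ have true error covariance

$$U\big[(J^{-1}KJ^{-1})\otimes I+A\big]U.$$

If $K\preceq bJ$ with $b\geqslant1$, this is at most $bU\preceq b\,J\otimes I$. Its primary block $F_J(A)$ is therefore a bounded continuous function of $A$, and $v_J=x_*^{\mathrm T}F_J(A)x_*$.

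We build $p$ from $M+2$ groups of atoms. For $j\leqslant M$, group $j$ has an atom at $q^{(3j+1)/2}x/\sigma_j$ for each training location $x$ of task $j$. Group $j=M+1$ has one atom at $q^{(3j+1)/2}x_*$, and we put $A_{M+1}=x_*x_*^{\mathrm T}$. Each atom of group $j$ has mass $q^{-2j-1}$. For large $q$ these masses sum to less than one, and the remainder is placed at the origin. The second moment matrix of $p$ is $\sum_jq^jA_j$.

Give task $m$ the sample size $q^{2m+2}$ and the noise variance $q^{3m+2}$. Its random information matrix $\hat A_m$ has three kinds of contribution:

- Groups $j<m$ contribute $q^{j-m}A_j$ in expectation, which tends to zero.
- Each atom of group $m$ is drawn a binomial number of times with mean $q$, so this group's contribution tends to $A_m$ in probability.
- Groups $j>m$ are drawn at all with probability $O(1/q)$.

Thus $\hat A\to A$ in probability. By bounded convergence,

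$$q^{-(M+1)}\epsilon_J^{\rm avg}=\sum_{j=0}^{M+1}q^{\,j-M-1}\operatorname{tr}\big(A_j\langle F_J(\hat A)\rangle\big)\longrightarrow v_J.\qquad\square$$

**Corollary 9.** *Every learning curve satisfies $\epsilon_L^{\rm avg}\leqslant(1+\Gamma)\epsilon_I^{\rm avg}$. If (6) holds, then also*

$$\epsilon_L^{\rm avg}\leqslant\Lambda\,\epsilon_I^{\rm avg}+(1-\Lambda)\,\epsilon_K^{\rm avg}.$$

*Over all covariance functions, input distributions, sample sizes and noise variances, neither constant can be lowered. If (6) fails, some learning curve has $\epsilon_L^{\rm avg}>\epsilon_I^{\rm avg}$.*

*Proof.* Average Theorems 2 and 6 to obtain the bounds. For the other statements, apply Proposition 8 to the examples from Theorems 3 and 6, at a test location where the relevant inequality is strict. □

For two tasks, equal noise variances as in [2] are enough to attain $\Lambda$. Take $k\equiv1$ and let $n_0,n_1\to\infty$. After averaging the repeated observations, $E\to1$, $V_K\to\tilde K$ and $V_L\to\tilde L$. So $(v_L-v_K)/(v_I-v_K)\to\Lambda$.

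## 6 Estimated task correlations

Suppose that $L$ is estimated from $N$ independent vectors $\zeta_j=(\zeta_{j0},\zeta_{jS})\sim\mathcal N(0,K)$. If they are independent of the prediction problem, the preceding results apply conditionally on them.

They can also come from the training data. Let all tasks be observed without noise at $N$ shared locations with invertible kernel matrix $G_0$, and collect the values in an $N\times(M+1)$ matrix $Y$. The rows of $G_0^{-1/2}Y$ are independent $\mathcal N(0,K)$ vectors. Given $Y$, the mean of each task is its own single-task interpolant, whatever the task matrix [1, 15]. The remaining covariance is the task matrix times the conditioned kernel. Our results then apply given $Y$, with the conditioned kernel and with any further noisy observations.

For a constant $\tau>0$, define $L$ by

$$r=\frac{\sum_j\zeta_{j0}\zeta_{jS}}{\sum_j\zeta_{j0}^2},\qquad\tilde L=\frac\tau N\sum_j(\zeta_{jS}-r\zeta_{j0})(\zeta_{jS}-r\zeta_{j0})^{\mathrm T}.$$

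For $\tau=1$ this is the maximum likelihood estimate given $K_{00}=1$. Its secondary variances need not equal one, so we use the second form of Theorem 2.

**Theorem 10.** *Let $M,N\to\infty$ with $M/N\to\gamma\in(0,1)$. Suppose that the condition number of $\tilde K$ satisfies*

$$\frac{\operatorname{cond}(\tilde K)\log M}{M\min_m\rho_m^2}\to0. \tag{10}$$

*Then, in probability, $\Lambda'\to0$ and*

$$\Lambda\to\max_{\pm}\Big(1-\frac1{\tau(1\pm\sqrt\gamma)^2}\Big)^2 .$$

*Proof.* Let $S$ be the sample second moment matrix of the standard normal vectors $\big(\zeta_{j0},\ \tilde K^{-1/2}(\zeta_{jS}-\rho\zeta_{j0})\big)$. Put $z=S_{S0}/S_{00}$ and $\Omega=S_{SS}-S_{00}zz^{\mathrm T}$. Then

$$r=\rho+\tilde K^{1/2}z,\qquad\tilde L=\tau\tilde K^{1/2}\Omega\tilde K^{1/2}.$$

The matrices $NS$ and $N\Omega$ are standard Wishart, with $N$ and $N-1$ degrees of freedom. By [16], the largest and smallest eigenvalues of both $S$ and $\Omega$ converge to $(1\pm\sqrt\gamma)^2$.

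Given the $\zeta_{j0}$, each $r_m-\rho_m$ is a centred Gaussian with variance at most $1/(NS_{00})$. Hence $\max_m|r_m-\rho_m|=O_P(\sqrt{\log M/N})$. By (10), $\operatorname{cond}(\tilde K)\Lambda'\to0$. In particular $\Lambda'\to0$, and the matrix $\Phi=\tilde K^{-1/2}D^{-1}\tilde K^{1/2}$ satisfies

$$\|\Phi-I\|^2\leqslant\operatorname{cond}(\tilde K)\,\Lambda'\to0$$

in operator norm.

In (2), substitute $y=\tilde K^{1/2}Ba$, so that $\tilde K^{1/2}a=(\tau\Omega)^{-1}\Phi y$. This gives

$$\sqrt\Lambda=\left\|\begin{pmatrix}-z^{\mathrm T}(\tau\Omega)^{-1}\\(\tau\Omega)^{-1}\end{pmatrix}\Phi-\begin{pmatrix}0\\I\end{pmatrix}\right\|.$$

By block inversion, the matrix multiplying $\Phi$ consists of the last $M$ columns of $(\tau S)^{-1}$. Its norm is bounded in probability, so replacing $\Phi$ by $I$ costs $o_P(1)$. Therefore

$$\|(\tau\Omega)^{-1}-I\|-o_P(1)\ \leqslant\ \sqrt\Lambda\ \leqslant\ \|(\tau S)^{-1}-I\|+o_P(1).$$

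Both sides converge to the square root of the stated limit. □

Condition (10) holds, for instance, when the $\rho_m$ stay away from zero and $\tilde K$ has bounded condition number.

**Corollary 11.** *Under the conditions of Theorem 10, the following hold with probability tending to one.*

*(a) If $\tau=1$ and $\lim N/M>6+4\sqrt2\approx11.66$, there is no negative transfer for any covariance function, training set or test location.*

*(b) If $\tau=1$ and $\lim N/M<6+4\sqrt2$, then for every regular covariance function some training set has $\epsilon_L>\epsilon_I$.*

*(c) For any $\gamma<1$, the choice $\tau=(1+\gamma)/(1-\gamma)^2$ gives no negative transfer. It guarantees the fraction $\big(\frac{1-\gamma}{1+\gamma}\big)^2-o_P(1)$ of the ideal benefit.*

*Proof.* For $\tau=1$ the limit of $\Lambda$ is $((1-\sqrt\gamma)^{-2}-1)^2$. This increases with $\gamma$ and equals one when $(1-\sqrt\gamma)^2=1/2$, that is, when $1/\gamma=6+4\sqrt2$. For the value of $\tau$ in (c), the limit is $4\gamma/(1+\gamma)^2$. Apply Theorems 2 and 3. □

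Intuitively, maximum likelihood underestimates the conditional variance of some combinations of the secondary tasks, and the GP then trusts those combinations too much. Harm begins when the underestimate reaches a factor of two.

**Conclusions** Negative transfer in a multi-task GP is governed by the single inequality (6). When it holds, $1-\Lambda$ is the exact guaranteed fraction of the ideal benefit. When it fails, $\Gamma$ is the exact worst relative harm. For estimated correlations the criterion gives a sharp sample size threshold and a simple remedy. Three cases remain outside our results: a misspecified primary covariance function, the sharp learning curve criterion for several secondary tasks with equal noise variances, and correlations fitted by marginal likelihood to noisy data at task-specific locations.
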